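\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,bm,cite}
\usepackage{algorithm,algorithmic}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bV}{V_\bullet}
\newcommand{\ee}{\mathrm{e}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\fat}{fat}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{proposition}{Proposition}

\begin{document}

\title{Size-Independent Interpolation of Low-Pass Graph Filters:\\ Characterization and Optimal Order}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A low-pass filter on a parametric family of graphs can be interpolated from eigenspaces computed at a few anchor parameters. Existing error bounds assume that the eigenspace moves smoothly, which fails when edges are switched by thresholds or eigenvalues cross the cutoff. We show that a combinatorial dimension of the edge weights can take the place of smoothness. A class of weight functions of bounded contrast admits a number of anchors independent of the graph if and only if its fat-shattering dimension is finite at every scale. For pseudo-dimension $d$ and contrast $K>1$, the worst-case number of anchors for normalized error $\eps\to0$ is $\eps^{-\Theta(d\sqrt K)}$. The upper bound needs neither continuity nor a spectral gap, and depends on neither the number of vertices nor the bandwidth. The lower bound holds on planar graphs with affine thresholds, for every method that works in a fixed subspace. For filtrations, including thresholded dot product graphs, the contrast plays no role and the optimal number of anchors is $\Theta(\eps^{-2})$.
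\end{abstract}

\section{Introduction}

Graph signal processing analyses data on the vertices of a network through the eigenvectors of its Laplacian \cite{ortega}. Eigenvectors with small eigenvalues vary slowly across edges, and the low-pass filters supported on them underlie denoising, clustering and label propagation. Often the graph depends on a parameter $t$, such as time, a threshold or a vector of hyperparameters. Every value of $t$ then poses a new eigenvalue problem.

Savostianov, Schaub and Stamm \cite{sss} proposed to solve this problem at a few \emph{anchor} parameters and to interpolate the eigenspaces on the Grassmann manifold. Their error bound concerns a real analytic curve of projectors and involves a high derivative of that curve in normal coordinates. Other analyses of Grassmann interpolation also rest on smoothness: \cite{jensen,niu} treat smooth curves, and \cite{alber} obtains rates in several parameters from holomorphy and a uniform spectral gap. However, many graph families are built by thresholding, among them the dot product graphs of \cite{sss}. Each edge then contributes its own jump or kink, and the number of singularities grows with the graph. A basic question thus remains open. For which families does a number of anchors \emph{independent of the graph size} suffice, and how large is that number?

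The closest results come from model reduction for elliptic equations. Cohen and DeVore \cite{cohen} bound the Kolmogorov widths of solution sets when the coefficients have rapidly decaying widths in $L^\infty$, which excludes moving jumps. Moving interfaces have been treated through higher integrability of the gradient \cite{devore,li}. The integrability exponent depends on the domain, so this gives no bound that is uniform over graphs. For coefficients that are constant on a fixed partition, rates can be made independent of the contrast \cite{contrast}. For monotone matrix updates, few recomputations are known to suffice for maintaining a leading eigenvector \cite{adil} or a low-rank approximation \cite{woodruff}.

We answer the question in terms of two quantities. The \emph{contrast} $K$ is at most the factor by which an edge weight can vary. The \emph{pseudo-dimension} $d$ is the largest number of edges that the parameter can switch independently. Errors are measured in the Frobenius norm and divided by the square root of the bandwidth.
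\begin{itemize}
\item For bounded contrast, a class of weight functions admits size-independent interpolation on all graphs exactly when its fat-shattering dimension is finite at every scale (Theorem~\ref{thm:char}). The same condition characterizes uniform laws of large numbers \cite{abch}.
\item At most $(2K/\eps)^{O(d\sqrt K)}$ anchors are needed (Theorem~\ref{thm:upper}). Threshold families on planar graphs can require $\eps^{-d\sqrt K/5}$ anchors (Theorem~\ref{thm:lower}). The exponent is therefore determined, jointly in $d$ and $K$, up to an absolute factor.
\item Every filtration can be interpolated from $\lceil\eps^{-2}\rceil$ anchors, whatever its contrast, and this order is optimal (Theorem~\ref{thm:filt}).
\end{itemize}

Our general interpolant is the classical Rayleigh--Ritz approximation on a span of snapshots \cite{machiels,sirkovic}. Its analysis uses Haussler's packing bound \cite{haussler}, Dudley's chaining \cite{dudley} and a truncation by total level as in sparse grids \cite{smolyak}. The main new step is to choose a separate net for each chaining increment, in a norm defined by that increment. The passage from a common subspace to anchors uses a determinant argument familiar from linear bandits \cite{abbasi}. It serves the same purpose as the greedy estimates of \cite{binev}.

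\subsection*{Outline}
Section~\ref{sec:filters} fixes notation and reduces all low-pass responses to a single one. Section~\ref{sec:interp} states the interpolation problem and proves the upper bound and the characterization. Section~\ref{sec:threshold} treats thresholded similarities and proves the lower bound. Section~\ref{sec:filtration} treats filtrations, and Section~\ref{sec:conclusion} concludes.

\section{Low-Pass Filters}\label{sec:filters}

\subsection{Graph families and Laplacians}

Fix an undirected graph, called the \emph{envelope}, with $n$ vertices, edge set $\mc E$ and weights $w_e>0$. Let $B$ have the rows $\bm b_e^\top=\sqrt{w_e}(\bm e_i-\bm e_j)^\top$ for $e=[i,j]$, so that the Laplacian is $\bar L=B^\top B$. A \emph{family} consists of an arbitrary set $\mc T$ and a \emph{profile} $a_e:\mc T\to[0,1]$ for each edge. At parameter $t$ the edge $e$ has weight $a_e(t)w_e$, and the Laplacian is
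\[
L(t)=B^\top D(t)B,\qquad D(t)=\diag(a_e(t)).
\]
Our upper bounds hold for any real matrix $B$, so they also cover Hodge Laplacians of this form.

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $P_{\mc Z}$ for the orthogonal projector onto $\mc Z$. For a vector or matrix $U$, put $\dist(U,\mc Z)=\|(I-P_{\mc Z})U\|_F$. The letters $C,c$ denote positive absolute constants that may change between occurrences.

\subsection{Filters and their compressions}

Fix a cutoff $\tau>0$. For $L\succeq0$, let $\mc V_\tau(L)$ be the span of the eigenvectors with eigenvalue at most $\tau$.

\begin{definition}[Low-Pass Response]
A \emph{low-pass response} is a $(1/\tau)$-Lipschitz function $h:[0,\infty)\to\R$ that vanishes on $[\tau,\infty)$. For a subspace $\mc W$ with orthonormal basis $W$, the \emph{Ritz filter} is
\[
h_{\mc W}(L)=W\,h(W^\top LW)\,W^\top .
\]
The \emph{ramp} is the response $f(\lambda)=(1-\lambda/\tau)_+$. We write $F=f(L)$ and $F_{\mc W}=f_{\mc W}(L)$.
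\end{definition}

It suffices to approximate the ramp. Every low-pass response equals $\psi\circ f$, where $\psi(y)=h(\tau(1-y))$ is $1$-Lipschitz on $[0,1]$ and $\psi(0)=0$. Hence $h(L)=\psi(F)$ and $h_{\mc W}(L)=\psi(F_{\mc W})$. If symmetric matrices $F,F'$ have eigenpairs $(y_i,\bm u_i)$ and $(y_j',\bm u_j')$ with eigenvalues in $[0,1]$, then
\begin{equation}\label{eq:lip}
\begin{aligned}
\|\psi(F)-\psi(F')\|_F^2&=\sum_{i,j}(\psi(y_i)-\psi(y'_j))^2(\bm u_i^\top\bm u_j')^2\\
&\le\|F-F'\|_F^2 .
\end{aligned}
\end{equation}

\begin{remark}[Sharp cutoffs]
The $k$-lowpass filters of \cite{sss} apply a polynomial to the first $k$ eigenvalues and discard the rest. Suppose that $\gamma=f(\lambda_k)-f(\lambda_{k+1})>0$ and $\|F'-F\|_F\le\gamma/3$. By Weyl's inequality, one interval of length $\gamma/3$ separates the $k$ largest eigenvalues from the others in both $F$ and $F'$. The two $k$-lowpass filters are then given by a single function $\psi$ with Lipschitz constant $O(1/\gamma)$, and \eqref{eq:lip} applies with this factor. A gap is thus needed only at the queried parameter.
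\end{remark}

The next lemma rests on the standard fact that $F$ is the projection of $I-L/\tau$ onto the positive semidefinite cone.

\begin{lemma}[Comparison of Ramp Filters]\label{lem:ramp}
Let $L,L'\succeq0$ have ramp filters $F,F'$, and put $G=(L/\tau-I)_+$.
\begin{enumerate}
\item[(a)] If $X\succeq0$ has range in $\mc W$, then
\[\|F_{\mc W}-F\|_F^2\le\|X-F\|_F^2+2\tr(GX).\]
\item[(b)] If $L\preceq L'$, then $\|F'-F\|_F^2\le\|F\|_F^2-\|F'\|_F^2$.
\item[(c)] In general, $\|F'-F\|_F^2\le\tr\big((L'-L)(F-F')\big)/\tau$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Let $\mc J_L(X)=2\tr((I-L/\tau)X)-\|X\|_F^2$. Since $I-L/\tau=F-G$, for symmetric $X$ we have
\begin{equation}\label{eq:var}
\|F\|_F^2-\mc J_L(X)=\|X-F\|_F^2+2\tr(GX).
\end{equation}
The last term is nonnegative for $X\succeq0$ and vanishes at $X=F$. So $F$ maximizes $\mc J_L$ over $X\succeq0$, with value $\|F\|_F^2$. Applied to $W^\top LW$, this shows that $F_{\mc W}$ maximizes $\mc J_L$ over the matrices $X\succeq0$ with range in $\mc W$. Now \eqref{eq:var} gives (a).

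Taking $X=F'$ gives $\|F'-F\|_F^2\le\mc J_L(F)-\mc J_L(F')$. If $L\preceq L'$, then $\mc J_L(F')\ge\mc J_{L'}(F')=\|F'\|_F^2$, which proves (b). Adding the same inequality with $L$ and $L'$ exchanged proves (c).
\end{IEEEproof}

\section{Eigenspace Interpolation without Smoothness}\label{sec:interp}

\subsection{Admissible families and anchors}

Write $\mc V(t)=\mc V_\tau(L(t))$ and $F(t)=f(L(t))$. Let $V(t)$ be an orthonormal eigenbasis of $\mc V(t)$. Its number of columns may change with $t$.

\begin{definition}[Admissible Family]
Let $K\ge1$, $\sigma\in(0,1]$ and $r\ge1$. A family is \emph{$(K,\sigma,r)$-admissible} if there is a base point $\bV\in\R^{n\times r}$ with orthonormal columns such that, for all $t\in\mc T$,
\begin{align}
&\bar L+\tau I\preceq K\,(L(t)+\tau I),\label{eq:A1}\\
&\|\bV^\top\bm u\|\ge\sigma\|\bm u\|\quad\text{for all }\bm u\in\mc V_{2\tau}(L(t)).\label{eq:A2}
\end{align}
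We call $K$ the contrast and $r$ the bandwidth.
\end{definition}

Condition \eqref{eq:A1} holds if all profiles are at least $1/K$. It also allows edges to vanish, provided the remaining graph is spectrally comparable to the envelope. Condition \eqref{eq:A2} is a quantitative counterpart of the assumption in \cite{sss} that $V(t)^\top\bV$ has full rank. It implies $\dim\mc V(t)\le r$. The envelope itself supplies a base point.

\begin{lemma}[Choice of the Base Point]\label{lem:base}
If \eqref{eq:A1} holds and $\lambda_{r+1}(\bar L)\ge4K\tau$, then the first $r$ eigenvectors of $\bar L$ satisfy \eqref{eq:A2} with $\sigma=1/2$.
\end{lemma}
\begin{IEEEproof}
A unit vector $\bm u\in\mc V_{2\tau}(L(t))$ has $\bm u^\top\bar L\bm u\le3K\tau$. Its component on the remaining eigenvectors of $\bar L$ therefore has squared norm at most $3/4$.
\end{IEEEproof}

\begin{problem}\label{prob}
Let $\dim\mc V(t)\le r$ for all $t$, and let $\eps\in(0,1)$. Find the least number $N(\eps)$ of anchors $t_1,\dots,t_N$ such that, for every $t\in\mc T$, some matrix $\widetilde F(t)$ with range in $\mc W=\mc V(t_1)+\dots+\mc V(t_N)$ satisfies
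\[
\|\widetilde F(t)-F(t)\|_F\le\eps\sqrt r .
\]
\end{problem}

Here $\sqrt r$ is the Frobenius norm of a projector of rank $r$. Replacing $\eps$ by $\eps/\sqrt r$ gives an absolute error. Interpolation in normal coordinates stays in the span of the anchors and the base point. Our lower bounds use only the dimension of this span, so they apply to it as well.

\subsection{Combinatorial dimension of a family}

\begin{definition}[Shattering, \cite{abch}]
Profiles $a_1,\dots,a_m$ are \emph{$\gamma$-shattered} if there are levels $l_1,\dots,l_m$ such that for every $\bm\xi\in\{\pm1\}^m$ some $t$ satisfies
\[
\xi_i\,(a_i(t)-l_i)\ge\gamma\qquad(i=1,\dots,m).
\]
For a set $\mc F$ of profiles, the \emph{fat-shattering dimension} $\fat_\gamma(\mc F)$ is the supremum of such $m$ with all $a_i\in\mc F$. The \emph{pseudo-dimension} is $\sup_{\gamma>0}\fat_\gamma(\mc F)$. For a family we take $\mc F=\{a_e:e\in\mc E\}$.
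\end{definition}

We use two known covering bounds. The first is Haussler's $L^1$ packing bound at scale $\delta^2$. The second is due to Mendelson and Vershynin.

\begin{lemma}[Covering Numbers, \cite{haussler,mv}]\label{lem:cover}
Let $\mu_e\ge0$ with $\sum_e\mu_e\le1$, and let $\delta\in(0,1)$. Equip $\mc T$ with the pseudometric
\[
\rho_\mu(t,t')=\Big(\sum_e\mu_e\,(a_e(t)-a_e(t'))^2\Big)^{1/2}.
\]
If the pseudo-dimension is at most $d$, then $\mc T$ has a $\delta$-net of size at most $\ee(d+1)(2\ee/\delta^2)^d$. In general it has a $\delta$-net of size at most $(4/\delta)^{C\fat_{c\delta}(\mc F)}$.
\end{lemma}

\subsection{Filter interpolation}

Algorithm~\ref{alg} pools the anchor eigenspaces and applies the response to the compressed Laplacian. To describe good anchors, put $A=I+\bar L/\tau$. Given $\eps$, call $t$ \emph{novel} for a subspace $\mc W$ if
\begin{equation}\label{eq:novel}
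\dist\big(A^{1/2}V(t),A^{1/2}\mc W\big)^2>\frac{\eps^2r}{8K}.
\end{equation}
We will show that the algorithm is accurate at every parameter that is not novel, and that any sequence contains few novel parameters.

\begin{algorithm}[t]
\caption{Ritz interpolation of a graph filter}\label{alg}
\begin{algorithmic}[1]
\REQUIRE anchor bases $V(t_1),\dots,V(t_N)$, query $t$, response $h$
\STATE $W\gets$ orthonormal basis of $\mc V(t_1)+\dots+\mc V(t_N)$ \COMMENT{computed once}
\STATE $L_W\gets W^\top L(t)W$
\RETURN $W h(L_W)W^\top$ in factored form
\end{algorithmic}
\end{algorithm}

\subsection{Error Analysis}

Throughout this subsection the family is $(K,\sigma,r)$-admissible and has pseudo-dimension at most $d$, where $d\ge1$. We rescale the weights so that $\tau=1$, and define
\[
X(t)=A^{-1/2}L(t)A^{-1/2},\qquad Y=A^{-1}.
\]
The matrices $X(t)$, $Y$ and $BA^{-1/2}$ have norm at most one. We approximate products of $X(t)$ and $Y$ first, then resolvents, and finally eigenspaces.

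\subsubsection{Products}
For one vector $\bm z$, Lemma~\ref{lem:cover} covers $\{X(t)\bm z:t\in\mc T\}$ by $\delta^{-O(d)}$ balls of radius $\delta$. Repeating this for $\ell$ factors would cost $\delta^{-O(d\ell)}$, which is superpolynomial for the degrees $\ell\gtrsim\log(1/\delta)$ that we need. Chaining reduces the cost to $(2^\ell/\delta)^{O(d)}$.

\begin{lemma}[Adaptive Chaining]\label{lem:chain}
Let $\|\bm v\|\le1$, and let $\ell,J\ge1$ be integers. There is a subspace $\mc Z$ with $\dim\mc Z\le2^{13dJ}$ such that
\[
\dist(M_\ell\cdots M_1\bm v,\mc Z)\le8^\ell\,2^{-J/2}
\]
for all $M_1,\dots,M_\ell$ in $\mc M=\{X(t):t\in\mc T\}\cup\{Y,I\}$.
\end{lemma}
\begin{IEEEproof}
Fix $\bm z$ in the unit ball and let $\mu_e=(BA^{-1/2}\bm z)_e^2$. Then $\sum_e\mu_e\le1$ and
\[
\|X(t)\bm z-X(t')\bm z\|\le\rho_\mu(t,t').
\]
By Lemma~\ref{lem:cover}, for each $i\ge1$ the set $\mc M\bm z$ has a $2^{-i}$-net of size at most
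\[
2+\ee(d+1)(2\ee\,4^i)^d\le2^{(2i+5)d}.
\]
Let $\pi_i$ send each point of $\mc M\bm z$ to a nearest net point, and put $\pi_0=0$. Then $\|\pi_i\bm y-\pi_{i-1}\bm y\|\le3\cdot2^{-i}$. Divided by $3\cdot2^{-i}$, these increments form a subset $\mc N_i(\bm z)$ of the unit ball with at most $2^{(4i+8)d}\le2^{12di}$ elements. By telescoping, every $M\in\mc M$ satisfies
\begin{equation}\label{eq:chain}
M\bm z=\sum_{i\ge1}3\cdot2^{-i}\bm z_i\quad\text{for some }\bm z_i\in\mc N_i(\bm z).
\end{equation}

Now expand each increment in its own nets. Put $\mc N_\emptyset=\{\bm v\}$ and
\[
\mc N_{(i_1,\dots,i_j)}=\bigcup_{\bm z\in\mc N_{(i_1,\dots,i_{j-1})}}\mc N_{i_j}(\bm z).
\]
Writing $|\bm i|$ for the sum of the entries of $\bm i$, we have $|\mc N_{\bm i}|\le2^{12d|\bm i|}$. These sets do not depend on the factors $M_j$. Applying \eqref{eq:chain} $\ell$ times gives the absolutely convergent series
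\[
M_\ell\cdots M_1\bm v=\sum_{\bm i\in\{1,2,\dots\}^\ell}3^\ell2^{-|\bm i|}\bm z_{\bm i},\qquad\bm z_{\bm i}\in\mc N_{\bm i}.
\]
Let $\mc Z$ be the span of the sets $\mc N_{\bm i}$ with $\bm i$ of length $\ell$ and $|\bm i|\le J$. There are $\binom J\ell\le2^J$ such indices, so $\dim\mc Z\le2^{13dJ}$. The remaining terms have total norm at most
\[
3^\ell\,2^{-J/2}\Big(\sum_{i\ge1}2^{-i/2}\Big)^\ell\le8^\ell\,2^{-J/2}.
\]
\end{IEEEproof}

\subsubsection{Resolvents}
The factor $\sqrt K$ enters as the degree of a Chebyshev polynomial.

\begin{lemma}[Resolvents]\label{lem:res}
Let $\|\bm x\|\le1$ and $\delta\in(0,1)$. There is a subspace $\mc Z$ with $\dim\mc Z\le(3K/\delta)^{Cd\sqrt K}$ such that
\[
\dist\big(A^{1/2}(L(t)+sI)^{-1}\bm x,\mc Z\big)\le\delta
\]
for all $t\in\mc T$ and $s\in[1,3]$.
\end{lemma}
\begin{IEEEproof}
The vector in question is $M^{-1}\bm v$, where $M=X(t)+sY$ and $\bm v=A^{-1/2}\bm x$. By \eqref{eq:A1}, the spectrum of $M$ lies in $[1/K,3]$. Let $T_\ell$ be the Chebyshev polynomial, and define the polynomial $q$ by
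\[
1-\lambda q(\lambda)=\frac{T_\ell(y(\lambda))}{T_\ell(y(0))},\qquad y(\lambda)=\frac{3+1/K-2\lambda}{3-1/K}.
\]
We have
\[
T_\ell(y(0))\ge\frac12\Big(\frac{\sqrt{3K}+1}{\sqrt{3K}-1}\Big)^\ell\ge\frac12\,\ee^{\ell/\sqrt K},
\]
and hence $\|M^{-1}-q(M)\|\le2K\ee^{-\ell/\sqrt K}$.

The norm $\|\sum_jp_j\lambda^j\|_*=\sum_j|p_j|4^j$ is submultiplicative, and $\|y\|_*\le6$. The recurrence $T_{j+1}(y)=2yT_j(y)-T_{j-1}(y)$ gives $\|T_\ell\circ y\|_*\le13^\ell$. Since $T_\ell(y(0))\ge1$, also $\|q\|_*\le13^\ell$. Because $1+s\le4$, expanding $q(X(t)+sY)$ gives a combination of products of at most $\ell$ factors from $\mc M$, whose coefficients have absolute sum at most $13^\ell$.

Take $\mc Z$ from Lemma~\ref{lem:chain} with $J=18\ell$. Then
\[
\dist(q(M)\bm v,\mc Z)\le(104/512)^\ell\le\ee^{-\ell}.
\]
The total error is at most $3K\ee^{-\ell/\sqrt K}$, and $\dim\mc Z\le2^{234d\ell}$. Choose $\ell=\lceil\sqrt K\ln(3K/\delta)\rceil$.
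\end{IEEEproof}

\subsubsection{Eigenspaces}
We now recover $V(t)$ by filtering the base point with an average of resolvents. Condition \eqref{eq:A2} provides an input with no frequencies in the transition band $(1,2]$, so no spectral gap is required.

\begin{lemma}[A Common Subspace]\label{lem:common}
For $\delta\in(0,1)$ there is a subspace $\mc Z$ with $\dim\mc Z\le r\,(2K/(\sigma\delta))^{Cd\sqrt K}$ such that
\[
\dist(A^{1/2}V(t),\mc Z)\le\delta\sqrt r\qquad\text{for all }t\in\mc T.
\]
\end{lemma}
\begin{IEEEproof}
For $\lambda\ge0$ let $\zeta(\lambda)=\lambda+2-\sqrt{(\lambda+2)^2-1}$. This function is positive and decreasing, with $\zeta(\lambda)\le1/(\lambda+2)$, $\zeta(1)>0.17$ and $\zeta(2)<0.13$. Summing a geometric series gives
\[
2\sum_{j\ge1}\zeta(\lambda)^j\sin j\theta=\frac{\sin\theta}{\lambda+2-\cos\theta}.
\]
Therefore
\begin{equation}\label{eq:zeta}
\zeta(\lambda)^j=\frac1\pi\int_0^\pi\frac{\sin j\theta\,\sin\theta}{\lambda+2-\cos\theta}\,d\theta\qquad(j\ge1).
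\end{equation}

Put $\eta=\sigma\delta/(12\sqrt K)$, $m=\lceil1250\ln(1/\eta)\rceil$ and
\[
p(y)=\sum_{j\ge0.15m}\binom mj y^j(1-y)^{m-j}.
\]
By Hoeffding's inequality, $0\le p\le\eta$ on $[0,0.13]$ and $1-\eta\le p\le1$ on $[0.17,1]$. The monomial coefficients of $p$ have absolute sum at most $3^m$. By \eqref{eq:zeta}, the function $\phi=\zeta\cdot(p\circ\zeta)$ is an average of the functions $1/(\lambda+s)$, $s\in[1,3]$, with weights of absolute value at most $3^m$.

Apply Lemma~\ref{lem:res} to each column of $\bV$ with tolerance $3^{-m}\sigma\delta/12$, and let $\mc Z$ be the sum of the $r$ subspaces. Since $3^m\le\eta^{-C}$, its dimension is as claimed. For all $t$,
\begin{equation}\label{eq:filtered}
\dist\big(A^{1/2}\phi(L(t))\bV,\mc Z\big)\le\sigma\delta\sqrt r/12 .
\end{equation}

Fix $t$, and write $L=L(t)$, $V=V(t)$ and $LV=V\Lambda$. Let $P_1,P_2$ be the projectors onto $\mc V_1(L),\mc V_2(L)$. By \eqref{eq:A2}, $P_2\bV$ maps $\R^r$ onto $\mc V_2(L)$ and has a right inverse of norm at most $1/\sigma$. So there is a matrix $R$ with
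\[
P_2\bV R=V\zeta(\Lambda)^{-1},\qquad\|R\|\le6/\sigma .
\]
The columns of $\bV R$ have no frequencies in $(1,2]$, and $V=\zeta(L)P_1\bV R$. At all other frequencies, $p\circ\zeta$ is within $\eta$ of the indicator of $[0,1]$. Moreover, by \eqref{eq:A1},
\[
\|A^{1/2}\zeta(L)\|^2\le K\sup_{\lambda\ge0}(1+\lambda)\zeta(\lambda)^2\le K.
\]
It follows that
\[
\|A^{1/2}(V-\phi(L)\bV R)\|_F\le\sqrt K\,\eta\,\frac{6\sqrt r}{\sigma}=\frac{\delta\sqrt r}2 .
\]
By \eqref{eq:filtered}, $A^{1/2}\phi(L)\bV R$ is within $\delta\sqrt r/2$ of $\mc Z$. Adding the two errors completes the proof.
\end{IEEEproof}

\begin{theorem}[Interpolation Error]\label{thm:upper}
Let a $(K,\sigma,r)$-admissible family have pseudo-dimension at most $d$, where $d\ge1$. For $\eps\in(0,1)$ and a suitable absolute constant $C$, put
\[
N_*=\Big(\frac{2K}{\sigma\eps}\Big)^{Cd\sqrt K}.
\]
\begin{enumerate}
\item[(a)] If $t$ is not novel for $\mc W$, then every low-pass response satisfies
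\begin{equation}\label{eq:main}
\|h_{\mc W}(L(t))-h(L(t))\|_F\le\eps\sqrt r .
\end{equation}
\item[(b)] In any sequence $t_1,t_2,\dots$, at most $N_*$ terms $t_i$ are novel for $\sum_{j<i}\mc V(t_j)$.
\item[(c)] There is a set of at most $N_*$ anchors for which Algorithm~\ref{alg} satisfies \eqref{eq:main} for all $t$ and $h$. In particular, $N(\eps)\le N_*$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
(a) Let $\widetilde V=V+\Delta$ be the $A$-orthogonal projection of $V=V(t)$ onto $\mc W$. Then $\varrho=\|A^{1/2}\Delta\|_F$ is the distance in \eqref{eq:novel}. Since $A\succeq I$, we have $\|\Delta\|_F\le\varrho$, and \eqref{eq:A1} gives
\[
\|\widetilde V\|\le\|A^{1/2}V\|\le\sqrt{2K}.
\]
Use $X=\widetilde Vf(\Lambda)\widetilde V^\top$ in Lemma~\ref{lem:ramp}(a). The identity
\[
X-F=\Delta f(\Lambda)\widetilde V^\top+Vf(\Lambda)\Delta^\top
\]
gives $\|X-F\|_F\le(1+\sqrt{2K})\varrho$. From $GV=0$ and $G\preceq A$ we get $\tr(GX)\le\varrho^2$. Hence
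\[
\|F_{\mc W}-F\|_F^2\le\big((1+\sqrt{2K})^2+2\big)\varrho^2\le8K\varrho^2\le\eps^2r,
\]
and \eqref{eq:lip} gives \eqref{eq:main}.

(b) Deleting other terms keeps a novel term novel, so we may assume that $t_1,\dots,t_N$ are all novel. Put
\[
U_i=\frac{A^{1/2}V(t_i)}{\sqrt{2K}},\quad S_i=I+\sum_{j\le i}U_jU_j^\top,\quad\eta=\frac{\eps^2}{16K^2}.
\]
Then $\|U_i\|\le1$. Let $P$ project onto the span of the columns of $U_1,\dots,U_{i-1}$. Since $S_{i-1}^{-1}\succeq I-P$, novelty shows that $U_i^\top S_{i-1}^{-1}U_i$ has trace greater than $\eta r$. Its eigenvalues lie in $[0,1]$, so
\[
\ln\frac{\det S_i}{\det S_{i-1}}=\ln\det(I+U_i^\top S_{i-1}^{-1}U_i)\ge\frac{\eta r}2 .
\]
Take $\mc Z$ from Lemma~\ref{lem:common} with $\delta=\sqrt\eta/2$, so that $\dist(U_i,\mc Z)^2\le\eta r/4$. By Fischer's inequality, $\det S_N$ is at most the product of the determinants of its compressions to $\mc Z$ and $\mc Z^\perp$. Bounding the first by the norm and the second by the trace gives
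\[
\frac{N\eta r}2\le\ln\det S_N\le\dim\mc Z\cdot\ln(1+N)+\frac{N\eta r}4 .
\]
Since $\ln(1+N)\le\sqrt N$, we obtain $N\le(4\dim\mc Z/(\eta r))^2$. The bandwidth cancels, and this is at most $N_*$.

(c) Start with no anchors and append a novel parameter as long as one exists. By (b) this stops within $N_*$ steps. Then (a) applies to every $t$.
\end{IEEEproof}

\begin{remark}[Random anchors]\label{rem:random}
For random queries no search is needed. Let the profiles be measurable, and draw $N$ anchors and a query independently from one distribution. The probability that the $i$-th draw is novel for its predecessors is nonincreasing in $i$. By (b) these probabilities sum to at most $N_*$. So \eqref{eq:main} fails with probability at most $N_*/(N+1)$, for every distribution.
\end{remark}

Line 2 of Algorithm~\ref{alg} still reads every edge. This dependence on the graph size can be removed as well.

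\begin{proposition}[Evaluation from Few Edges]\label{prop:online}
Let $W$ have $k\ge1$ orthonormal columns, and let $\eps\in(0,1)$. There are $m\le CdK^2k^8\eps^{-4}$ edges $e_j$ and fixed $k\times k$ matrices $R_j\succeq0$ such that $\widehat L(t)=\sum_ja_{e_j}(t)R_j$ satisfies
\[
\|h(\widehat L(t))-h(W^\top L(t)W)\|_F\le\eps
\]
for all $t$ and all low-pass responses $h$.
\end{proposition}
\begin{IEEEproof}
Put $A_W=W^\top AW$, $L_W=W^\top L(t)W$ and $\bm z_e=A_W^{-1/2}W^\top\bm b_e$. Then $\kappa=\sum_e\|\bm z_e\|^2\le k$, and we may assume $\kappa>0$. Draw the $e_j$ independently with probabilities $\mu_e=\|\bm z_e\|^2/\kappa$, and set $R_j=W^\top\bm b_{e_j}\bm b_{e_j}^\top W/(m\mu_{e_j})$.

Each entry of $A_W^{-1/2}(\widehat L-L_W)A_W^{-1/2}$ is $\kappa$ times the error of an empirical mean of $a_e(t)c_e$, for fixed numbers $|c_e|\le1$. These functions obey the first covering bound of Lemma~\ref{lem:cover} under every probability measure. The entropy integral bound \cite[Thm.~2.14.1]{vw} then shows that the expected supremum of this error over $t$ is at most $C\sqrt{d/m}$. Summing over the entries, we find a sample for which, for all $t$,
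\[
\pm(\widehat L-L_W)\preceq\delta A_W\preceq\delta K(L_W+I),
\]
where $\delta=Ck^3\sqrt{d/m}$. Choose $m$ so that $\delta\le\eps^2/(3Kk)$. Then $L_W+I\preceq2(\widehat L+I)$. Since $(1+\lambda)f(\lambda)\le1$, Lemma~\ref{lem:ramp}(c) gives
\[
\|f(\widehat L)-f(L_W)\|_F^2\le\delta K(k+2k)\le\eps^2 .
\]
Apply \eqref{eq:lip}.
\end{IEEEproof}

After preprocessing, the filter in the coordinates $W$ can thus be evaluated at a cost independent of the numbers of vertices and edges.

\subsection{Which families can be interpolated}

All our lower bounds use the following construction. Let $\mc H$ be a graph with a source vertex $o$, a ground vertex $z$ and profiles in $[1/K,1]$. Its \emph{double} consists of two copies of $\mc H$, with the same profiles, glued at $z$. A \emph{grounded mode} is a function $\bm u$ on $\mc H$ with $u(z)=0$ such that $L_{\mc H}(t)\bm u=\lambda\bm u$ at all other vertices, for some $t$ and some $\lambda\le\tau/2$.

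\begin{lemma}[Doubling]\label{lem:double}
Suppose that the envelope Laplacian of $\mc H$, with the rows and columns of $o$ and $z$ deleted, has all eigenvalues at least $4K\tau$. Then the double is $(K,\frac12,3)$-admissible. With $N(\eps)$ taken for the double, there is a space $\mc U$ of dimension at most $3N(\eps)$ such that every grounded mode satisfies
\[
\dist(\bm u,\mc U)\le5\eps\|\bm u\| .
\]
\end{lemma}
\begin{IEEEproof}
Delete $z$ and both sources from the double. Interlacing gives $\lambda_4(\bar L)\ge4K\tau$, so Lemma~\ref{lem:base} applies. The odd extension $\bm u'=(\bm u,-\bm u)$ is an eigenvector of the double, and $F(t)\bm u'=f(\lambda)\bm u'$ with $f(\lambda)\ge1/2$. In Problem~\ref{prob} we have $\widetilde F(t)\bm u'\in\mc W$. Hence $\dist(\bm u',\mc W)\le2\sqrt3\,\eps\|\bm u'\|\le5\eps\|\bm u\|$. Let $\mc U$ be the restriction of $\mc W$ to the first copy.
\end{IEEEproof}

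\begin{lemma}[Parallel Paths]\label{lem:paths}
Let $a_1,\dots,a_m$ be profiles in $[1/K,1]$, and let $\tau\le1/(4K)$. There is a $(K,\frac12,3)$-admissible family that uses only these profiles and the constant $1$, with the following property. There are vectors $\bm y(t)\in[0,1]^m$, of the form $y_i(t)=a_i(t)/(1+a_i(t)-\lambda(t))$, with
\begin{equation}\label{eq:paths}
0\le y_i(t)-\frac{a_i(t)}{1+a_i(t)}\le\frac\tau2 ,
\end{equation}
which all lie within $10\eps\sqrt{m/\tau}$ of one subspace of dimension at most $3N(\eps)$.
\end{lemma}
\begin{IEEEproof}
Join $o$ to $z$ by $m$ paths $o,v_i,z$, and attach $s=\lceil2m/\tau\rceil$ pendant vertices to $o$. All envelope weights are $1$. The edge $[o,v_i]$ has profile $a_i$, and all others have profile $1$. Deleting $o$ and $z$ leaves a diagonal matrix with entries $1$ and $2$, so Lemma~\ref{lem:double} applies.

Let $\lambda=\lambda(t)$ be the least eigenvalue of $L_{\mc H}(t)$ with $z$ deleted. Testing with the indicator of $o$ and its pendant vertices gives $0\le\lambda\le m/(s+1)\le\tau/2\le1/8$. Normalize the positive eigenvector by $u(o)=1$. It equals $1/(1-\lambda)$ at the pendant vertices and $y_i(t)$ at $v_i$. This gives \eqref{eq:paths} and $\|\bm u\|^2\le4m/\tau$. Restrict $\mc U$ to $v_1,\dots,v_m$.
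\end{IEEEproof}

\begin{theorem}[Characterization]\label{thm:char}
For a set $\mc F$ of profiles $\mc T\to[1/K,1]$, the following are equivalent.
\begin{enumerate}
\item[(i)] $\fat_\gamma(\mc F)<\infty$ for every $\gamma>0$.
\item[(ii)] For all $\eps$ and $\sigma$, the number $N(\eps)$ is bounded over all $(K,\sigma,r)$-admissible families with profiles in $\mc F\cup\{1\}$, uniformly in the envelope, in $\tau$ and in $r$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
Assume (i). In the proof of Theorem~\ref{thm:upper}, the pseudo-dimension entered only through the sizes of the nets in Lemma~\ref{lem:chain}. The second bound of Lemma~\ref{lem:cover} controls these sizes in terms of their radius and $\mc F$ alone. Hence $\dim\mc Z/r$ in Lemma~\ref{lem:common} is bounded in terms of $K,\sigma,\delta$ and $\mc F$. The estimate $N\le(4\dim\mc Z/(\eta r))^2$ then gives (ii).

Conversely, let $\fat_\gamma(\mc F)=\infty$. Fix $\tau=\min(\gamma,1/K)/4$ and $\eps=\gamma\sqrt\tau/160$. For any $m$, apply Lemma~\ref{lem:paths} to $m$ profiles that are $\gamma$-shattered with levels $l_i$. Let $\bm y_\xi$ be the vector at a parameter realizing the signs $\bm\xi$. The function $a/(1+a)$ has derivative at least $1/4$ on $[0,1]$, so \eqref{eq:paths} gives
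\[
\xi_i\Big(y_{\xi,i}-\frac{l_i}{1+l_i}\Big)\ge\frac\gamma8 .
\]
Sum over $i$ and average over uniform signs, which removes the levels. With $P$ the projector onto the subspace of Lemma~\ref{lem:paths},
\begin{align*}
\frac{\gamma m}8\le\mathbb E\,\bm\xi^\top\bm y_\xi
&\le\sqrt m\;\mathbb E\|P\bm\xi\|+\sqrt m\cdot10\eps\sqrt{m/\tau}\\
&\le\sqrt{3mN(\eps)}+\frac{\gamma m}{16}.
\end{align*}
Thus $N(\eps)\ge\gamma^2m/768$. Since $m$ is arbitrary and $\eps$ is fixed, (ii) fails.
\end{IEEEproof}

\section{Application I: Thresholded Similarities and the Optimal Exponent}\label{sec:threshold}

\subsection{Similarity corrections}

The first application in \cite{sss} reweights each edge by the cosine similarity of the features at its endpoints. Suppose that the feature vectors are nonvanishing polynomials of degree $q\ge1$ in $t\in\R^p$. Let $a_e(t)$ be the absolute cosine, its positive part, or a two-valued function of whether the cosine exceeds a threshold. In each case $a_e(t)>l$ is a Boolean combination of a bounded number of polynomial inequalities of degree at most $4q$ in $t$. The sign-pattern bound of \cite{gj} gives pseudo-dimension $O(p\log(2q))$, whatever the graph and the feature dimension. Theorem~\ref{thm:upper} therefore applies whenever the family is admissible.

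Simpler still are \emph{affine threshold families}. Here $\mc T=\R^d$, and each nonconstant profile equals $1$ on a half-space and $1/K$ on its complement. Their pseudo-dimension is at most $d$, because $d+1$ half-spaces in $\R^d$ cannot realize all $2^{d+1}$ membership patterns. We show that these families already force an exponent of order $d\sqrt K$.

\subsection{Switching trees}

The example consists of many binary search trees, indexed by integer vectors $x$. The thresholds steer a low-frequency eigenvector through tree $x$ towards the position $t^\top x$. Each level doubles the number of positions but loses at most a fraction $1/\sqrt K$ of the amplitude. We first show that the resulting patterns of positions are far from any small subspace.

For an integer $Q\ge2$, let
\[
\mc T_0=\{0,\dots,Q-1\}^d,\qquad\mc X=\{0,\dots,2Q^2-1\}^d,
\]
and $M=|\mc X|$. For $t\in\mc T_0$ define the unit vector
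\[
\bm\chi_t=M^{-1/2}\sum_{x\in\mc X}\bm e_{(x,\,t^\top x)}\in\ell^2(\mc X\times\mathbb Z).
\]

\begin{lemma}[Hyperplane Patterns]\label{lem:radon}
Every subspace of dimension $k\le(Q/2)^d/4$ has distance at least $1/2$ from some $\bm\chi_t$.
\end{lemma}
\begin{IEEEproof}
For $\theta\in[0,1]$ define the $Q\times Q$ Hermitian matrix
\[
\Gamma_\theta(j,j')=\frac1{2Q^2}\sum_{\nu=0}^{2Q^2-1}\ee^{2\pi\mathrm i\theta(j-j')\nu}.
\]
It is positive semidefinite with unit diagonal. The inner product $\bm\chi_t^\top\bm\chi_{t'}$ is the fraction of $x\in\mc X$ with $(t-t')^\top x=0$. So the Gram matrix of the $\bm\chi_t$ is $\Gamma=\int_0^1\Gamma_\theta^{\otimes d}\,d\theta$.

By Parseval's identity,
\[
\int_0^1\|\Gamma_\theta-I\|_F^2\,d\theta=\frac{Q(Q-1)}{2Q^2}\le\frac12 .
\]
Hence $\|\Gamma_\theta\|\le2$ on a set of measure at least $1/2$. Integrating $\Gamma_\theta^{\otimes d}$ over this set gives a matrix $0\preceq\Gamma'\preceq\Gamma$ with $\tr\Gamma'\ge Q^d/2$ and $\|\Gamma'\|\le2^d$.

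The squared distances of the $\bm\chi_t$ from a $k$-dimensional space sum to at least the sum of all but the $k$ largest eigenvalues of $\Gamma$. By monotonicity of eigenvalues, this is at least $Q^d/2-k2^d\ge Q^d/4$. There are $Q^d$ vectors, so one squared distance is at least $1/4$.
\end{IEEEproof}

\begin{theorem}[Lower Bound]\label{thm:lower}
Let $d\ge1$ and $K>1$. For every sufficiently small $\eps>0$ there is a $(K,\frac12,3)$-admissible affine threshold family with $\mc T=\R^d$, on a planar graph, such that
\[
N(\eps)\ge\eps^{-d\sqrt K/5}.
\]
\end{theorem}
\begin{IEEEproof}
Define $g\in(0,K^{-1/2})$ by $1-Kg^2=1/(50K)$, and put
\begin{gather*}
\alpha=\frac1{1+g},\qquad\beta=\frac1{1+Kg},\\
\lambda=g(\alpha+\beta-1),\qquad\tau=\frac g{25K}.
\end{gather*}
Then $\alpha>\beta$ and $\alpha+\beta-1=(1-Kg^2)\alpha\beta=\alpha\beta/(50K)$. It follows that $0<\lambda\le\tau/2$ and $\alpha^2+\beta^2<1$.

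\emph{The graph.} Let $J=\lceil\log_2(2dQ^3)\rceil$, so that $0\le t^\top x<2^J$ on $\mc T_0\times\mc X$. For each $x\in\mc X$ take the binary tree of dyadic subintervals of $[0,2^J)$ of length at least $1/4$. Identify all roots with the source $o$. Tree edges have envelope weight $1$. At an interval with midpoint $\mu$ in tree $x$, the edge to the right half has profile $1$ if $t^\top x+3/8\ge\mu$, and $1/K$ otherwise. The edge to the left half takes the other value.

All remaining edges have profile $1$. Join each leaf of each tree to the ground $z$ with weight $g+\lambda$. Put
\[
m_*=M(g+\lambda)/\lambda-1,\qquad s=\lceil m_*\rceil-1 .
\]
Attach $s$ pendant vertices to $o$, each with weight $\omega=\lambda m_*/(m_*-s)$. Note that $m_*\ge50$ and $\omega\ge\lambda m_*\ge g$. This graph $\mc H$ is a tree with one extra vertex joined to some of its leaves, so $\mc H$ and its double are planar.

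\emph{Admissibility.} Let $L_0$ be the envelope Laplacian with $o$ and $z$ deleted. Put $\vartheta=1/(1+g/2)$. Let $\bm\varphi$ equal $\vartheta^j$ at tree depth $j$, and $1$ at the pendant vertices. At an inner tree vertex $v$,
\[
\frac{(L_0\bm\varphi)(v)}{\varphi(v)}\ge3-\frac1\vartheta-2\vartheta=(1-\vartheta)\Big(2-\frac1\vartheta\Big)\ge\frac g6 .
\]
The same ratio is at least $g/2$ at a tree leaf and at least $g$ at a pendant vertex. The off-diagonal entries of $L_0$ are nonpositive, so its least eigenvalue has a nonnegative eigenvector. Pairing this eigenvector with $\bm\varphi$ gives $\lambda_1(L_0)\ge g/6\ge4K\tau$. Thus Lemma~\ref{lem:double} applies.

\emph{An exact mode.} For a given $t$, define $\bm u_t$ by $u(o)=1$, $u(z)=0$ and $u=m_*/s$ at the pendant vertices. From a parent to a child, multiply the value by $\alpha$ along an edge of weight $1$, and by $\beta$ along an edge of weight $1/K$. Since $1-\alpha=g\alpha$ and $(1-\beta)/K=g\beta$, the current entering any child $v$ from its parent is $g\,u(v)$. Hence $(L_{\mc H}(t)\bm u_t)(v)/u(v)$ equals
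\[
\begin{array}{ll}
-g+g(\alpha+\beta)&\text{at an inner tree vertex},\\
-g+(g+\lambda)&\text{at a tree leaf},\\
\omega(1-s/m_*)&\text{at a pendant vertex},\\
Mg(\alpha+\beta)-\lambda m_*&\text{at }o.
\end{array}
\]
All four values equal $\lambda$, so $\bm u_t$ is a grounded mode. Its norm satisfies
\[
\|\bm u_t\|^2\le1+2m_*+M\sum_{j\ge1}(\alpha^2+\beta^2)^j\le C_KM,
\]
where $C_K$ depends only on $K$.

\emph{Reading off the position.} For a function $\bm u$ on $\mc H$ and an integer $0\le y<2^J$, define in tree $x$
\[
(R\bm u)(x,y)=u\big([y+\tfrac14,y+\tfrac12)\big)-u\big([y+\tfrac12,y+\tfrac34)\big).
\]
Then $\|R\|=\sqrt2$. Let $t\in\mc T_0$. If $y\ne t^\top x$, all weight-$1$ edges below $[y,y+1)$ point in the same direction. Both terms are then $\alpha\beta$ times the value at $[y,y+1)$, and they cancel. If $y=t^\top x$, the value at $[y,y+1)$ is $\alpha^J$, and the two terms are $\alpha^{J+2}$ and $\alpha^{J+1}\beta$. Therefore
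\[
R\bm u_t=\alpha^{J+1}(\alpha-\beta)\sqrt M\,\bm\chi_t .
\]

Take $\mc U$ from Lemma~\ref{lem:double}. Since $\alpha\ge\ee^{-1/\sqrt K}$ and $2^J\le4dQ^3$, every $t\in\mc T_0$ satisfies
\[
\dist(\bm\chi_t,R\,\mc U)\le\frac{5\eps\sqrt{2C_K}}{\alpha^{J+1}(\alpha-\beta)}\le C_{d,K}\,\eps\,Q^{3/(\sqrt K\ln2)} .
\]
Choose $Q=\lceil\eps^{-2\sqrt K/9}\rceil$. Because $3/\ln2<9/2$, the right side is below $1/2$ for small $\eps$. Lemma~\ref{lem:radon} then forces $3N(\eps)>(Q/2)^d/4$. Since $2/9>1/5$, the claim follows for small $\eps$.
\end{IEEEproof}

\subsection{The interpolation exponent}

Let $N_{d,K}(\eps)$ be the supremum of $N(\eps)$ over all $(K,\frac12,r)$-admissible families of pseudo-dimension at most $d$, with any graph, cutoff and bandwidth. Theorems~\ref{thm:upper} and~\ref{thm:lower} give, for all $d\ge1$, $K>1$ and sufficiently small $\eps$,
\begin{equation}\label{eq:exponent}
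\frac{d\sqrt K}5\le\frac{\log N_{d,K}(\eps)}{\log(1/\eps)}\le Cd\sqrt K .
\end{equation}
In particular, no polynomial rate holds for all contrasts, even with one real parameter and edges that switch at most once.

\section{Application II: Dot Product Graphs and Other Filtrations}\label{sec:filtration}

In the one-parameter case of Theorem~\ref{thm:lower}, some edges switch up and others switch down. The answer changes when all edges move in the same direction. Call a family a \emph{filtration} if, for any $t$ and $t'$, either $L(t)\preceq L(t')$ or $L(t')\preceq L(t)$. Examples are Vietoris--Rips graphs and the dot product graphs of \cite{sss}, whose weights are $(s_e-t)_+$ for fixed similarities $s_e$.

\begin{theorem}[Filtrations]\label{thm:filt}
Let a filtration satisfy $\dim\mc V(t)\le r$ for all $t$. Neither \eqref{eq:A1} nor \eqref{eq:A2} is assumed. There is a set of at most $\lceil\eps^{-2}\rceil$ anchors such that every $t$ has an anchor $t_i$ with
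\[
\|h(L(t))-h(L(t_i))\|_F\le\eps\sqrt r
\]
for all low-pass responses $h$. Conversely, for every sufficiently small $\eps$ there is a $(2,\frac12,3)$-admissible filtration with $N(\eps)\ge c\,\eps^{-2}$.
\end{theorem}
\begin{IEEEproof}
The potential $\Phi(t)=\|F(t)\|_F^2$ takes values in $[0,r]$. By Lemma~\ref{lem:ramp}(b),
\begin{equation}\label{eq:holder}
\|F(t)-F(t')\|_F^2\le|\Phi(t)-\Phi(t')| .
\end{equation}
Split $[0,r]$ into $\lceil\eps^{-2}\rceil$ intervals of length at most $\eps^2r$, and choose an anchor in each nonempty preimage under $\Phi$. Now \eqref{eq:lip} gives the upper bound.

For the lower bound, apply Lemma~\ref{lem:paths} with $K=2$, $\tau=1/8$ and $\mc T=\{0,\dots,m\}$. Let $a_i(t)=1$ for $i\le t$, and $a_i(t)=1/2$ otherwise. Then $\bm y(t)=c_t\bm1+c_t'\bm1_{\{i\le t\}}$, where $c_t'\ge1/6-1/16>1/10$ by \eqref{eq:paths}. Each $\bm y(t)$ is within $29\eps\sqrt m$ of a space of dimension at most $3N(\eps)$. Add $\bm1$ to this space. Each $\bm1_{\{i\le t\}}$ is then within $290\eps\sqrt m$ of it. By taking differences, each coordinate vector is within $580\eps\sqrt m$ of it.

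Choose $m=\lfloor1/(2\cdot580^2\eps^2)\rfloor$, so that these last distances have squares at most $1/2$. The squares sum to the codimension of the space. Hence $m-3N(\eps)-1\le m/2$, that is, $N(\eps)\ge(m-2)/6$.
\end{IEEEproof}

\begin{remark}[Finding the anchors]
Let a filtration be indexed in increasing order by $0,\dots,m$. Start with the two endpoints. Bisect every interval that has an interior point and on which $\Phi$ drops by more than $\eps^2r$. The total drop is at most $r$, so at most $\eps^{-2}$ intervals are split at each level. By \eqref{eq:holder}, at most $2+\eps^{-2}\lceil\log_2m\rceil$ eigenspace computations then approximate the filters of all $m+1$ graphs. No test for novelty is needed.
\end{remark}

\begin{remark}[Two monotone parameters]
Theorem~\ref{thm:filt} does not extend to bifiltrations. In Theorem~\ref{thm:lower} with $d=1$, evaluate the right edges at $t_1$ and the left edges at $-t_2$. The Laplacian increases in each variable, and the line $t_2=-t_1$ carries the original family. The same proof gives $N(\eps)\ge\eps^{-\sqrt K/5}$.
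\end{remark}

\section{Conclusion}\label{sec:conclusion}

For weights of bounded contrast, finite fat-shattering dimension is necessary and sufficient for interpolating low-pass filters from a number of anchors independent of the graph (Theorem~\ref{thm:char}). For finite pseudo-dimension that number is polynomial in $1/\eps$, with a worst-case exponent of order $d\sqrt K$. For filtrations the exponent is exactly $2$. These results give guarantees for the thresholded families that motivate \cite{sss} and fall outside the smooth theory.

We have not optimized the upper constant in \eqref{eq:exponent}, and it is far too large to prescribe anchor counts in practice. For analytic families with a gap, polynomial interpolation converges much faster than our general bound. It remains open to find the leading constant in \eqref{eq:exponent} and to treat normalized Laplacians, whose vertex weights also depend on the parameter.

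\end{document}
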